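# Correlated Noise Makes the Curse of Input-Dependent Randomized Smoothing Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Súkeník, Kuvshinov and Günnemann showed that if the level of Gaussian smoothing noise on $\mathbb R^N$ changes with the input at rate $r$, the certified radius is $O(1/(r\sqrt N))$. For a scalar noise level, a slightly different noise avoids this bound. We prove that no such repair exists when the covariance matrix depends on the input. We construct one well-conditioned covariance function for which every noise distribution and every black-box certifier need $\exp(\Omega(Nr^2R^2))$ classifier evaluations to certify radius $R$. This remains true if the length of the noise is changed arbitrarily and its direction is distorted by a small constant angle. We then determine how much correlation the curse requires. For covariances with $b\times b$ blocks, we find the optimal radius, up to absolute constants, among all schemes within relative Wasserstein distance $\varepsilon$ of the intended Gaussian. The Gaussian can be beaten by more than a constant factor only if $b\ll\varepsilon^2N$.

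## 1 Introduction

Randomized smoothing (RS) classifies $x\in\mathbb R^N$ by the most likely output of a base classifier $f$ on a noisy copy of $x$. With noise $\mathcal N(0,\sigma^2I)$ and top-class probability $p_A$, the prediction is constant within radius $\sigma\Phi^{-1}(p_A)$ (Cohen et al., 2019). One noise distribution rarely suits all inputs. Input-dependent RS (IDRS) therefore adapts a scalar level (Alfarra et al., 2022), per-pixel levels (Eiras et al., 2022), or a full covariance matrix (Rumezhak et al., 2023; Niazi et al., 2026).

Súkeník et al. (2022) pointed out that an adversary who moves the input also changes the noise. Their Theorem 2.4 shows that Gaussian noise levels at a point and at a certified neighbor must agree up to a relative error of order $\sqrt{\log(1/p_B)/N}$, where $p_B=1-p_A$.

That theorem concerns one noise law and a certificate that sees only $p_A$. Its proof rests on the concentration of the length of a Gaussian vector, and randomizing this length removes the obstruction (see Section 2). One might therefore hope that a good noise distribution, or a better certifier, makes IDRS dimension-free in general.

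We show that this hope fails, and we find how far one can get. First, for full covariance matrices we prove the curse for every noise distribution and every black-box certifier (Theorem 2.4). Second, for noise correlated only within blocks of $b$ coordinates, we construct a scheme with a better certificate (Theorem 3.2). Its main tool is a regularization of vector-valued Lipschitz maps whose bounds do not depend on $N$. Third, we prove a matching impossibility result. The better of this scheme and the plain Gaussian is optimal simultaneously in the dimension, block size, rate, tolerance and confidence (Theorem 4.3). All proofs are in Appendix A.

## 2 Correlated Noise and the Curse of Dimensionality

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[v]=v/|v|$. The vectors $G,G',\xi$ are independent standard Gaussians in $\mathbb R^N$.

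Let $\sigma,r>0$ and let $b$ divide $N$. The class $\mathcal M_b$ consists of all functions $M$ from $\mathbb R^N$ to symmetric block-diagonal $N\times N$ matrices with $b\times b$ blocks such that

$$M(x)\succeq\sigma I,\qquad \|M(x)-M(x')\|\le r\sigma|x-x'|.$$

The intended noise at $x$ is $M(x)G$. The logarithm of its standard deviation in any fixed direction is $r$-Lipschitz in $x$, which is the $r$-semi-elasticity of Súkeník et al.

A *scheme* is any Markov kernel $P=(P_x)$ on $\mathbb R^N$. The smoothed classifier returns the most likely value of $f(Y)$ for $Y\sim P_x$. We use two classes $A,B$, and $B$ also denotes the region where $f$ predicts $B$. For $0<p<1/2$, let $\mathrm{CR}(P,p)$ be the supremum of all $R$ such that

$$|x_0-x_1|\le R,\quad P_{x_0}(B)\le p\quad\Longrightarrow\quad P_{x_1}(B)<1/2$$

for all $x_0,x_1$ and all Borel sets $B$. This is the radius guaranteed by $p_A\ge1-p$. Throughout,

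$$\lambda=-\log\big(4p(1-p)\big).$$

A certifier may use more than $p_A$. A *black-box certifier* for $(x_0,R)$ is a randomized algorithm that knows $P$, evaluates $f$ at adaptively chosen points, and then accepts or abstains. We require only two things:

- If $P_{x_1}(B)>1/2$ for some $x_1$ within distance $R$ of $x_0$, it accepts with probability at most $1/3$.
- It accepts the constant classifier $f\equiv A$ with probability at least $2/3$.

One notion rules out both kinds of certificate. Call $P$ *$(R,p)$-fragile at $x_0$* if there is a random region $B$ with two properties. Each realization satisfies $P_{x_1}(B)>1/2$ for some $x_1$ within distance $R$ of $x_0$. Each fixed $y\in\mathbb R^N$ lies in $B$ with probability at most $p$.

**Lemma 2.1.** *If $P$ is $(R,p)$-fragile at $x_0$, then $\mathrm{CR}(P,p)\le R$, and every black-box certifier for $(x_0,R)$ needs at least $1/(3p)$ evaluations.*

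For positive results we use the Kullback–Leibler case of the divergence certificate of Li et al. (2019).

**Lemma 2.2.** *If $2\,\mathrm{KL}(P_{x_1}\|P_{x_0})<\lambda$ whenever $|x_1-x_0|\le R$, then $\mathrm{CR}(P,p)\ge R$. For $M\in\mathcal M_b$, the Gaussian scheme $P_x=\mathcal N(x,M(x)^2)$ satisfies*

$$2\,\mathrm{KL}(P_{x_1}\|P_{x_0})\le a^2/\sigma^2+3Nr^2a^2\qquad\text{if } a=|x_1-x_0|\le 1/(2r).$$

The factor $N$ is the curse. It dominates when $r\sigma\sqrt N\ge1$.

For scalar $M(x)=s(x)I$, the factor disappears if the scale is random, a device familiar from differential privacy (Bun & Steinke, 2019). Draw $S\sim\mathcal N(s(x),\varepsilon^2\sigma^2)$ and output $x+\max(S,\sigma)G$. The chain rule gives $2\,\mathrm{KL}\le a^2/\sigma^2+r^2a^2/\varepsilon^2$. A bound for all noise distributions must therefore exploit the *direction* of the noise. We use the following matrices.

**Lemma 2.3.** *There is an absolute constant $\gamma\in(0,1)$ such that, for every $m\ge1$, some linear map $\mathcal A$ from $\mathbb R^m$ to symmetric $m\times m$ matrices satisfies, for all $u,v$,*

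$$\mathcal A(u)v=\mathcal A(v)u,\qquad \|\mathcal A(u)\|\le|u|,\qquad \|\mathcal A(u)\|_F^2\ge\gamma m|u|^2,\qquad |\mathrm{tr}\,\mathcal A(u)|\le\sqrt m\,|u|.$$

Take $m=N$, let $\pi$ be the projection onto the unit ball, and put

$$M_\star(x)=\sigma\big(2I+\mathcal A(\pi(rx))\big).$$

This function lies in $\mathcal M_N$, and its eigenvalues lie in $[\sigma,3\sigma]$.

Say that a scheme *$\eta$-follows* $M$ if there is a random unit vector $\Theta$, whose law does not depend on $x$, with the following property. For every $x$, one can couple $\Theta$ with $Y\sim P_x$ so that, with probability at least $0.99$,

$$Y\ne x\qquad\text{and}\qquad \big|[Y-x]-[M(x)\Theta]\big|\le\eta .$$

This covers $Y=x+M(x)Z$ for every almost surely nonzero $Z$, with no assumption on symmetry, tails or density. It also allows any random, input-dependent change in the length of the noise.

**Theorem 2.4 (curse of dimensionality for every noise).** *There are absolute constants $\eta,c,C,N_0>0$ with the following property. Let $N\ge N_0$ and $C/(r\sqrt N)\le R\le1/(2r)$. Every scheme that $\eta$-follows $M_\star$ is*

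$$\big(R,\ e^{-cNr^2R^2}\big)\text{-fragile at }x_0$$

*with probability at least $0.9$ over $x_0\sim\mathcal N\big(0,\frac{1-r^2R^2}{4r^2N}I\big)$. At each such $x_0$, every black-box certifier for radius $R$ needs at least $\frac13e^{cNr^2R^2}$ evaluations.*

The function $M_\star$ is fixed first, so both the noise and the certifier may be tailored to it. Polynomially many evaluations still certify only $R=O(\sqrt{\log N/N}/r)$.

The exponent is optimal up to a constant whenever $r\sigma\sqrt N\ge1$. By Lemma 2.2, the Gaussian scheme is certified by drawing $\lceil 8e^{4Nr^2R^2}\rceil$ samples at $x_0$ and accepting if all are labeled $A$.

## 3 How to Use Locally Correlated Noise

We now ask what smaller blocks allow. A scheme is *$\varepsilon$-faithful* to $M$ if

$$W_2\big(P_x,\ \mathcal N(x,M(x)^2)\big)\le\varepsilon\sigma\sqrt N\qquad\text{for all }x,$$

where $W_2$ is the quadratic Wasserstein distance. Such a scheme may alter the noisy image in any way, by $\varepsilon\sigma$ per pixel in root mean square.

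A natural attempt is to evaluate $M$ at a noisy input $x+\rho\xi$. This can change $M$ by $r\sigma\rho\sqrt N$, which forces $\rho\lesssim\varepsilon/(r\sqrt N)$. We instead evaluate the *linearization* of the noise at the noisy input. For this we need to control how the Jacobian varies.

**Lemma 3.1.** *Let $F:\mathbb R^N\to\mathbb R^b$ be $\ell$-Lipschitz and let $h>0$. There is a $C^1$ map $\tilde F$ such that, for all $x,x'$,*

$$|\tilde F(x)-F(x)|\le\ell h\sqrt b,\qquad \|D\tilde F(x)\|_F\le\ell\sqrt b,\qquad \|D\tilde F(x)-D\tilde F(x')\|_F\le\frac\ell h|x-x'|.$$

For $b=1$, bounds of this form are due to Lasry & Lions (1986). Applying their result coordinatewise loses a factor $\sqrt b$ in the last inequality, which would make our radius suboptimal.

Put

$$K(x)=\Big(M(x)^2-\frac{\sigma^2}2I\Big)^{1/2},\qquad h=\frac{\varepsilon}{2r\sqrt b},\qquad \rho=\frac1{2r}\Big(\frac{\varepsilon^2}{Nb}\Big)^{1/4}.$$

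The scheme has three steps.

1. Draw $G$ and consider the map $T(x)=K(x)G$.
2. Apply Lemma 3.1 to each of the $N/b$ blocks of $T$, obtaining $\tilde T$.
3. Output $Y=x+\tilde T(x)+\rho\,D\tilde T(x)\xi+\frac{\sigma}{\sqrt2}G'$.

**Theorem 3.2.** *Let $M\in\mathcal M_b$ and $\varepsilon\ge\sqrt{b/N}$. This scheme is $\varepsilon$-faithful to $M$. For all $x_0,x_1$ at distance $a$,*

$$2\,\mathrm{KL}(P_{x_1}\|P_{x_0})\le\frac{2a^2}{\rho^2}+\Big(\frac{\sqrt2\,a}{\sigma}+\frac{a^2}{2\rho^2}\Big)^2 .$$

To certify, one estimates $p_A$ by the usual Monte Carlo procedure and compares the right-hand side with $\lambda$.

## 4 The Design of a Hard $M(x)$ and the Optimal Radius

To show that no scheme does better, we make the noise reveal the input. Consider inputs consisting of $k$ *rows*, each a word from a finite set $\mathcal W\subset\mathbb R^w$, padded with zeros to length $N$.

**Lemma 4.1.** *Let $\mathcal W$ have diameter at most $D$. Draw $x$ uniformly from $\mathcal W^k$ and $Y\sim P_x$. Suppose a decoder $\hat x(Y)\in\mathcal W^k$ gets an expected fraction less than $1/4$ of the rows wrong. Then $P$ is $(D,2/|\mathcal W|)$-fragile at some point.*

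We need slowly varying functions that nevertheless determine most rows.

**Lemma 4.2.** *Let $\mathcal W\subset\mathbb R^w$ consist of $2^w$ words at mutual distances at least $D/4$, and let $q\ge4500\,wd$. There are functions $\varphi_1,\dots,\varphi_q:\mathbb R^{wd}\to[-1,1]$, each $8/(Dd^{1/4})$-Lipschitz, such that*

$$\sum_{i=1}^q(\varphi_i(u)-\varphi_i(v))^2\ge q/25$$

*whenever $u,v\in\mathcal W^d$ differ in at least $d/10$ rows.*

The hard $M(x)$ splits the rows into $m\le b$ groups of $d$ rows. It evaluates $\varphi_i$ on each group and packs the $m$ values into one block using Lemma 2.3. This yields the exact order of

$$R^*=\inf_{M\in\mathcal M_b}\ \ \sup_{P\ \varepsilon\text{-faithful to }M}\ \mathrm{CR}(P,p).$$

**Theorem 4.3 (the optimal radius).** *There are absolute constants $c,C>0$ such that, for all $\sigma,r>0$, all $b$ dividing $N$, $0\le\varepsilon\le c$ and $1\le\lambda\le cN$,*

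$$\frac Q4\le R^*\le CQ,\qquad Q=\min\left\{\sigma\sqrt\lambda,\ \ \frac1r\sqrt{\frac\lambda N}\,\max\Big(1,\frac{\varepsilon^2N}{b\lambda}\Big)^{1/4}\right\}.$$

*Moreover, there is an $M\in\mathcal M_b$ with eigenvalues in $[\sigma,3\sigma]$ for which every $\varepsilon$-faithful scheme is $(CQ,p)$-fragile at some point.*

The first term of $Q$ is the order of the radius of Cohen et al. The factor $\sqrt{\lambda/N}/r$ is the order of the bound of Súkeník et al. The last factor is the entire gain available from modifying the noise, and it equals one once $b\ge\varepsilon^2N/\lambda$. By Lemma 2.1, the upper bound also applies to every black-box certifier with fewer than $1/(3p)$ evaluations.

**Table 1.** Order of the guaranteed radius in units of $1/r$, for fixed $\varepsilon>0$ and $p$, ignoring the cap $\sigma\sqrt\lambda$.

| Structure of $M(x)$ | Gaussian scheme | Best $\varepsilon$-faithful scheme |
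|---|---|---|
| scalar | $N^{-1/2}$ | dimension-free |
| diagonal | $N^{-1/2}$ | $N^{-1/4}$ |
| blocks of size $N^\alpha$ | $N^{-1/2}$ | $N^{-(1+\alpha)/4}$ |
| full | $N^{-1/2}$ | $N^{-1/2}$ |

## 5 Related Work

The closest result is Theorem 2.4 of Súkeník et al. (2022). Jeong et al. (2021, Appendix B) give a related obstruction, also for scalar rescaling. Both concern certificates computed from one probability. The impossibility results of Blum et al. (2020) and Yang et al. (2020) cover general noise, but the noise is input-independent and the loss with dimension concerns $\ell_p$ attacks with $p>2$. Certifiers that gather more information were studied by Mohapatra et al. (2020) and Li et al. (2022), and query-based certification by Ashtiani et al. (2020).

Among sound adaptive methods, Lyu et al. (2024) compute a mask from a noisy copy of the input and use composition, as we do in the proof of Theorem 3.2. Sun et al. (2026) certify that a scalar variance is locally constant. Niazi et al. (2026) use full local covariances but freeze them at the certified point. Our bounds concern the classifier that recomputes its covariance at every input.

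Our impossibility proofs adapt two ideas from differential privacy. Theorem 2.4 is a tracing argument in the style of Bun et al. (2014) and Dwork et al. (2015). Lemmas 4.1 and 4.2 follow the reconstruction attack of Dinur & Nissim (2003), with bounded queries so that they are Lipschitz in the Euclidean metric. Lemma 2.3 is a standard random construction of Dvoretzky type (Figiel et al., 1977). Lemma 3.1 starts from the lifting that Azagra et al. (2021) use to prove Kirszbraun's theorem. Our addition is to smooth only in the lifted variable.

## 6 Conclusions

For input-dependent covariance matrices, the $1/(r\sqrt N)$ bound of Súkeník et al. cannot be removed by changing the noise law or the black-box certifier. For block-diagonal covariances, Theorem 4.3 gives the exact order of the possible improvement.

The impossibility results are worst-case over $M$, so particular designs can do better, and their constants are far from optimized. We do not claim that the regularization in Theorem 3.2 can be computed efficiently for an arbitrary $M$. An efficient version for learned covariance functions remains open.

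## A Proofs

### Lemma 2.1 (consequences of fragility)

*Proof.* By Fubini, $\mathbb E\,P_{x_0}(B)\le p$. Some realization therefore has $P_{x_0}(B)\le p$, which gives $\mathrm{CR}(P,p)\le R$.

Run a certifier with $n$ evaluations on $f\equiv A$, independently of $B$. With probability at least $1-np$, none of its queries lies in $B$. In that case it behaves identically on the classifier with region $B$. Hence $1/3\ge2/3-np$. ∎

### Lemma 2.2 (the divergence certificate)

*Proof.* Suppose $P_{x_0}(B)\le p$ and $P_{x_1}(B)\ge1/2$. By data processing, $\mathrm{KL}(P_{x_1}\|P_{x_0})$ is at least the divergence of Bernoulli$(1/2)$ from Bernoulli$(p)$, which is $\lambda/2$.

For the Gaussian scheme, let $1+u_j$ be the singular values of $M(x_0)^{-1}M(x_1)$. Then $|u_j|\le ra\le1/2$, and

$$2\,\mathrm{KL}=|M(x_0)^{-1}(x_1-x_0)|^2+\sum_j\big(u_j^2+2u_j-2\log(1+u_j)\big).$$

Now use $u-\log(1+u)\le u^2$ for $|u|\le1/2$. ∎

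### Lemma 2.3 (the matrices $\mathcal A(u)$)

*Proof.* Let $\Gamma$ be an $m\times m\times m$ array of independent standard Gaussians. Let $S$ be its average over the six index permutations, and put $S(u)_{jk}=\sum_iu_iS_{ijk}$. Then $S(u)$ is symmetric and $S(u)v=S(v)u$.

*Operator norm.* The norm of the trilinear form $\Gamma$ is at most 8 times its maximum on three $1/2$-nets of the sphere, each of size at most $5^m$. So, except with probability $2\cdot125^me^{-8m}$, we have $\|S(u)\|\le32\sqrt m|u|$ for all $u$. On this event, $u\mapsto\|S(u)\|_F$ is $32m$-Lipschitz.

*Frobenius norm.* Fix a unit vector $u$. For fixed $j,k$, the entries $S_{ijk}$ are independent with variance at least $1/6$. Thus $\mathbb E\|S(u)\|_F^2\ge m^2/6$. Also, $\|S(u)\|_F$ is a 1-Lipschitz function of $\Gamma$. Its variance is at most 1, so its mean is at least $0.4m$ for $m\ge13$. By Gaussian concentration, it is below $0.3m$ with probability at most $e^{-m^2/200}$. A union bound over a $1/320$-net gives $\|S(u)\|_F\ge0.2m|u|$ for all $u$, with additional failure probability $641^me^{-m^2/200}$.

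*Trace.* The vector $(\sum_jS_{ijj})_i$ has expected squared norm at most $m^2$. So $|\mathrm{tr}\,S(u)|\le32m|u|$ for all $u$, except with probability $1/1024$.

For $m$ at least an absolute constant $m_0$, all three events hold together with positive probability. Take $\mathcal A=S/(32\sqrt m)$. For $m<m_0$, take $\mathcal A(u)=\mathrm{diag}(u)$. Then $\gamma=\min(160^{-2},1/m_0)$ works. ∎

### Theorem 2.4 (curse of dimensionality for every noise)

*Proof.* Set $\beta=\gamma/10$, $\eta=\beta/1024$, $C=3/\eta$ and $c=\eta^2/4$. Put $\alpha=rR\le1/2$ and $t=\alpha\sqrt N$, so that $\eta t\ge3$.

Draw $X_0\sim\mathcal N(0,(1-\alpha^2)I)$ and $U\sim\mathcal N(0,I)$ independently, and put

$$X=X_0+\alpha U,\qquad x_0=\frac{X_0}{2r\sqrt N},\qquad x_1=\frac{X}{2r\sqrt N},\qquad \delta=x_1-x_0=\frac{R\,U}{2\sqrt N}.$$

Then draw $Y\sim P_{x_1}$. The vector $X$ is standard Gaussian. Moreover, $U=\alpha X+\sqrt{1-\alpha^2}\,U'$, where $U'$ is standard Gaussian and independent of $(X,Y)$. Define

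$$B_{x_0,U}=\Big\{y\ne x_0:\ \max\big([y-x_0]^\top\mathcal A(U)[y-x_0],\ \langle U,[y-x_0]\rangle\big)\ge\eta t\Big\}.$$

For a fixed unit vector $z$, both $z^\top\mathcal A(U)z=\langle U,\mathcal A(z)z\rangle$ and $\langle U,z\rangle$ are centered Gaussians of variance at most 1. So for all fixed $x_0,y$,

$$\mathbb P_U(y\in B_{x_0,U})\le2e^{-\eta^2t^2/2}.\tag{1}$$

We show that $Y$ usually lies in this region. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the scheme and the other parameters.

*Step 1: the direction of the noise is correlated with $X$.* Fix a unit vector $\Theta$. Lemma 2.3 gives the following.

- $\Theta^\top\mathcal A(X)\Theta$ and $\langle X,\Theta\rangle$ are centered with variance at most 1.
- $|\mathcal A(X)\Theta|^2=|\mathcal A(\Theta)X|^2$ has mean at least $\gamma N$ and variance at most $2N$.
- $X^\top\mathcal A(X)\Theta=X^\top\mathcal A(\Theta)X$ has mean at most $\sqrt N$ in absolute value and variance at most $2N$.

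Put $H=\mathcal A(X)/(2\sqrt N)$ and $v=(2I+H)\Theta$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $\Theta$,

$$|X|\le2\sqrt N,\qquad |H\Theta|^2\ge\gamma/5,\qquad |\Theta^\top H\Theta|\le\gamma/40,\qquad |\langle X,v\rangle|\le\eta\sqrt N.\tag{2}$$

On this event, $\|H\|\le1$, $M_\star(x_1)\Theta=\sigma v$ and $1\le|v|\le3$. Also,

$$v^\top Hv=\Theta^\top(4H+4H^2+H^3)\Theta\ge4\Theta^\top H\Theta+3|H\Theta|^2\ge\gamma/2 .$$

Every unit vector $\theta$ within distance $\eta$ of $[v]$ therefore has $\theta^\top H\theta\ge\gamma/18-2\eta\ge\gamma/20$. Hence it satisfies

$$\theta^\top\mathcal A(X)\theta\ge\beta\sqrt N,\qquad |\langle X,\theta\rangle|\le3\eta\sqrt N.\tag{3}$$

Now let $\Theta$ be the random vector from the definition of $\eta$-following. Its law does not depend on $x_1$, so (2) still holds with probability $1-o(1)$. Thus, with probability at least $0.99-o(1)$, we have $L:=|Y-x_1|>0$ and $\theta:=[Y-x_1]$ satisfies (3).

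*Step 2: it is correlated with $U$.* Given $(X,Y)$, each of $\theta^\top\mathcal A(U')\theta$ and $\langle U',\theta\rangle$ is at least $-3\ge-\eta t$ with probability at least $0.998$. For large $N$, with probability at least $0.98$, we get

$$\theta^\top\mathcal A(U)\theta\ge(\beta-\eta)t,\qquad \langle U,\theta\rangle\ge-4\eta t,\qquad \tfrac12\sqrt N\le|U|\le2\sqrt N.\tag{4}$$

*Step 3: the event (4) implies $|\delta|\le R$ and $Y\in B_{x_0,U}$.* The first claim is immediate. For the second, write $Y-x_0=L\theta+\delta$ and $\theta'=[Y-x_0]$.

Suppose $rL\ge16/\beta$. Then $L>R$, so $Y\neq x_0$, and $|\theta'-\theta|\le2R/L$. Since $\|\mathcal A(U)\|\le2\sqrt N$,

$$\theta'^\top\mathcal A(U)\theta'\ge(\beta-\eta)t-\frac{8t}{rL}\ge(\beta/2-\eta)t\ge\eta t .$$

Suppose instead $rL<16/\beta$. Then

$$\langle U,L\theta+\delta\rangle\ge-4\eta tL+\frac{R\sqrt N}{8}\ge\frac tr\Big(\frac18-\frac{64\eta}\beta\Big)=\frac t{16r}.$$

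As $|L\theta+\delta|\le17/(\beta r)$, we get $\langle U,\theta'\rangle\ge\beta t/272\ge\eta t$.

*Step 4: fragility.* Call $U$ *good for $x_0$* if $|\delta|\le R$ and $P_{x_1}(B_{x_0,U})>1/2$. Given a pair $(x_0,U)$ that is not good, (4) fails with probability at least $1/2$. Such pairs therefore have probability at most $0.04$. By Markov's inequality, with probability at least $0.9$ over $x_0$, the good $U$ have probability at least $0.6$.

Fix such an $x_0$ and condition $U$ on being good. By (1), each $y$ lies in the resulting random region with probability at most

$$\frac{2}{0.6}\,e^{-\eta^2t^2/2}\le e^{-\eta^2t^2/4}=e^{-cNr^2R^2},$$

where we used $\eta t\ge3$. Lemma 2.1 gives the bound on evaluations. ∎

### Lemma 3.1 (regularization)

*Proof.* We use the following result of Azagra et al. (2021, Theorem 1 and the proof of Theorem 2). If $F:\mathbb R^N\to\mathbb R^b$ is $\ell$-Lipschitz, there is a $C^1$ function $\Psi(x,z)$ on $\mathbb R^N\times\mathbb R^b$ whose full gradient is $\ell$-Lipschitz and which satisfies $\nabla_z\Psi(x,0)=F(x)$.

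Let $\zeta\sim\mathcal N(0,I_b)$ and define

$$\tilde F(x)=\mathbb E\,\nabla_z\Psi(x,h\zeta)=h^{-1}\,\mathbb E[\Psi(x,h\zeta)\,\zeta].$$

The two expressions agree by Gaussian integration by parts. The first shows that $|\tilde F-F|\le\ell h\sqrt b$ and that $\tilde F$ is $\ell$-Lipschitz. The second shows that $\tilde F$ is $C^1$, with

$$D\tilde F(x)=h^{-1}\,\mathbb E\big[\zeta\,\nabla_x\Psi(x,h\zeta)^\top\big].$$

This matrix has $b$ rows and operator norm at most $\ell$, so its Frobenius norm is at most $\ell\sqrt b$. The coordinates of $\zeta$ are orthonormal in $L^2$. Bessel's inequality therefore gives

$$\|D\tilde F(x)-D\tilde F(x')\|_F^2\le h^{-2}\,\mathbb E|\nabla_x\Psi(x,h\zeta)-\nabla_x\Psi(x',h\zeta)|^2\le\frac{\ell^2}{h^2}|x-x'|^2.\qquad∎$$

The cited $\Psi$ is given by an explicit formula whose infima can be restricted to countable sets. Hence $\tilde T$ in Section 3 depends measurably on $G$.

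### Theorem 3.2 (the improved scheme)

*Proof.* Put $\tau=\sigma/\sqrt2$. For $s\ge\sigma$, the binomial series gives

$$\sqrt{s^2-\tau^2}=s-\sum_{j\ge1}c_j\tau^{2j}s^{1-2j},\qquad c_j>0.$$

For $M,M'\succeq\sigma I$, telescoping gives $\|M^{-k}-M'^{-k}\|\le k\sigma^{-k-1}\|M-M'\|$. Summing, the Lipschitz constant of $M\mapsto(M^2-\tau^2I)^{1/2}$ is at most $1+\sum_jc_j(2j-1)(\tau/\sigma)^{2j}$. This is the derivative of $\sqrt{s^2-\tau^2}$ at $s=\sigma$, namely $\sqrt2$.

Consequently, block $i$ of $T$ is $\ell_i$-Lipschitz with $\ell_i=\sqrt2\,r\sigma|G_i|$, where $G_i$ is block $i$ of $G$. We have $\mathbb E\sum_i\ell_i^2=2r^2\sigma^2N$.

*Faithfulness.* The vector $x+T(x)+\tau G'$ has law $\mathcal N(x,M(x)^2)$. It differs from $Y$ by $\tilde T(x)-T(x)+\rho D\tilde T(x)\xi$. By Lemma 3.1, the expected squared norm of this difference is at most $(h^2+\rho^2)\,b\cdot2r^2\sigma^2N$. The assumption $\varepsilon\ge\sqrt{b/N}$ is equivalent to $\rho\le h$. So the bound is at most $\varepsilon^2\sigma^2N$.

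*Divergence.* Let $V=x+\rho\xi$. Given $(G,V)$, the output is Gaussian with covariance $\tau^2I$ and mean

$$m_x(V)=x+\tilde T(x)+D\tilde T(x)(V-x).$$

Data processing and the chain rule for $(G,V,Y)$ give

$$2\,\mathrm{KL}(P_{x_1}\|P_{x_0})\le\frac{a^2}{\rho^2}+\frac{\mathbb E|m_{x_1}(V)-m_{x_0}(V)|^2}{\tau^2},\qquad V=x_1+\rho\xi.$$

With $\delta=x_1-x_0$, the difference of the means equals

$$\delta+\big(\tilde T(x_1)-\tilde T(x_0)-D\tilde T(x_0)\delta\big)+\rho\big(D\tilde T(x_1)-D\tilde T(x_0)\big)\xi .$$

By Lemma 3.1, $D\tilde T$ is $\Lambda$-Lipschitz in Frobenius norm, where $\Lambda^2=\sum_i\ell_i^2/h^2$. Our choice of $\rho$ gives $\mathbb E\Lambda^2=\tau^2/\rho^4$. The middle term has norm at most $\Lambda a^2/2$. Given $G$, the last term is centered with second moment at most $\rho^2\Lambda^2a^2$. Therefore

$$\mathbb E|m_{x_1}(V)-m_{x_0}(V)|^2\le\Big(a+\frac{\tau a^2}{2\rho^2}\Big)^2+\frac{\tau^2a^2}{\rho^2}.$$

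Substituting proves the claim. ∎

### Lemma 4.1 (reconstruction implies fragility)

*Proof.* By averaging, we can fix a row index $j$ and all other rows so that row $j$, chosen uniformly, is decoded wrongly with probability less than $1/4$. Let $x^{(u)}$ be the input with word $u$ in row $j$, and let $B_u=\{y:\hat x_j(y)=u\}$.

By Markov's inequality, more than half of the words satisfy $P_{x^{(u)}}(B_u)>1/2$. Choose $u$ uniformly among these words. The regions $B_u$ are disjoint, so each $y$ is covered with probability at most $2/|\mathcal W|$. The inputs $x^{(u)}$ are within distance $D$ of each other, so any of them can serve as $x_0$. ∎

### Lemma 4.2 (slowly varying features)

*Proof.* Take independent uniform signs $\chi_j(z)$ for $j\le d$ and $z\in\mathcal W$, and an independent uniform phase $\omega\in[0,2\pi]$. On $\mathcal W^d$ define

$$\varphi(u)=\cos\Big(\omega+d^{-1/2}\sum_{j=1}^d\chi_j(u_j)\Big).$$

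If $u,v$ differ in $s$ rows, then $|u-v|\ge D\sqrt s/4$. Hence

$$|\varphi(u)-\varphi(v)|\le\min\Big(2,\frac{2s}{\sqrt d}\Big)\le\frac{2\sqrt s}{d^{1/4}}\le\frac{8|u-v|}{Dd^{1/4}}.$$

Extend $\varphi$ to $\mathbb R^{wd}$ with the same Lipschitz constant, and clip it to $[-1,1]$.

The difference of the two sign sums is a sum of $2s$ independent signs. So for $s\ge d/10$,

$$\mathbb E(\varphi(u)-\varphi(v))^2=1-\big(\cos d^{-1/2}\big)^{2s}\ge1-e^{-s/d}>0.09 .$$

Take $q$ independent copies of $\varphi$. By Hoeffding's inequality, the average of the squared differences is below $0.04$ with probability at most $e^{-q/3200}$. There are at most $4^{wd}$ pairs, and $4^{wd}e^{-q/3200}<1$. ∎

### Theorem 4.3 (the optimal radius)

*Proof of $R^*\ge Q/4$.* Let $a\le Q/4$. If $\varepsilon^2N\le b\lambda$, use the Gaussian scheme. Then $ra\le1/4$, and Lemma 2.2 gives $2\,\mathrm{KL}\le\lambda/4$.

Otherwise $\varepsilon^2\ge b/N$, so Theorem 3.2 applies. Here $a\le\rho\lambda^{1/4}/2$ and $a\le\sigma\sqrt\lambda/4$. Thus

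$$2\,\mathrm{KL}\le\frac{\sqrt\lambda}2+\Big(\frac{\sqrt2}4+\frac18\Big)^2\lambda<\lambda .$$

In both cases Lemma 2.2 gives the claim.

*Proof of fragility, and hence of $R^*\le CQ$.* Rescale space so that $\sigma=1$. Put $w=\lceil\log_2(2/p)\rceil$. Since $1/p\le4e^\lambda$ and $\lambda\ge1$, we have $w\le6\lambda$.

For any $D>0$, a maximal $D/4$-separated subset of the centered ball of radius $D/2$ in $\mathbb R^w$ has at least $2^w$ points, by comparing volumes. Let $\mathcal W_D$ consist of $2^w$ of them. Note that $2/|\mathcal W_D|\le p$.

*Step 1: parameters.* Let $\kappa\le0.01$ be a small absolute constant, fixed in Step 5, and take $c=\kappa^2/6$. Define

$$\mu=\frac{\max(\varepsilon,\sqrt{w/N})}{\kappa}\le1,\qquad \nu=\frac{\kappa^2\mu^2N}{w}=\max\Big(1,\frac{\varepsilon^2N}w\Big),$$

$$m=\min(b,\lfloor\nu\rfloor),\qquad d=\lfloor\nu/m\rfloor,\qquad k=md,\qquad D=\frac{8\mu}{r\sqrt m\,d^{1/4}}.$$

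Then $wk\le\kappa^2\mu^2N$. Since $md\ge\nu/2$ and $m\ge\min(b,\nu)/2$,

$$D\le\frac{8\sqrt2}{\kappa r}\sqrt{\frac wN}\,\max\Big(1,\frac{\varepsilon^2N}{bw}\Big)^{1/4}.$$

The right-hand side increases with $w$, and $w\le6\lambda$. So $\min(\sqrt w,D)=O(Q)$. It suffices to prove fragility at radius $46\min(\sqrt w,D)$.

*Step 2: the case $D>\sqrt w$.* Take $M\equiv I$ and $D'=46\sqrt w$. Use $\lfloor N/w\rfloor\ge N/(2w)$ rows from $\mathcal W_{D'}$. Faithfulness gives $\mathbb E|Y-x|^2\le4N$. Decode each row to its nearest word. An error requires noise of norm at least $D'/8$ in that row. So the expected fraction of errors is at most $512w/D'^2<1/4$, and Lemma 4.1 applies.

From now on assume $D\le\sqrt w$.

*Step 3: the function $M$.* Split the first $wk$ coordinates of $x$ into groups $x^1,\dots,x^m\in\mathbb R^{wd}$. Inside each $b\times b$ block choose $\lfloor b/m\rfloor$ disjoint diagonal sub-blocks of size $m$. Their total number $q$ satisfies

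$$q\ge\frac N{2m}\ge\frac{wd}{2\kappa^2}\ge4500\,wd .$$

Take $\varphi_1,\dots,\varphi_q$ from Lemma 4.2 for $\mathcal W_D$, and $\mathcal A$ from Lemma 2.3 in dimension $m$. On sub-block $i$, let $M(x)$ equal

$$2I+\frac\mu{\sqrt m}\,\mathcal A\big(\varphi_i(x^1),\dots,\varphi_i(x^m)\big).$$

On the remaining coordinates let it equal $2I$. Then $\|M(x)-2I\|\le\mu\le1$. The Lipschitz constant of $M$ is at most $8\mu/(\sqrt m\,Dd^{1/4})=r$. So $M\in\mathcal M_b$, with eigenvalues in $[1,3]$.

*Step 4: distant inputs have distant covariances.* Write $\Sigma=M^2$. Suppose $x,x'\in\mathcal W_D^k$ differ in at least $k/5$ rows. Then at least $m/10$ groups differ in at least $d/10$ rows each. By Lemmas 2.3 and 4.2, the matrix $\Delta=M(x)-M(x')$ satisfies

$$\|\Delta\|_F^2\ge\gamma\mu^2\cdot\frac m{10}\cdot\frac q{25}\ge\frac{\gamma\mu^2N}{500}.$$

We have $\Sigma(x)-\Sigma(x')=M(x)\Delta+\Delta M(x')$. Its Frobenius inner product with $\Delta$ is at least $2\|\Delta\|_F^2$. By Cauchy–Schwarz,

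$$\|\Sigma(x)-\Sigma(x')\|_F^2\ge\gamma\mu^2N/125.\tag{5}$$

*Step 5: decoding from one sample.* Let $\mathcal S=\{\Sigma(x)-\Sigma(x'):x,x'\in\mathcal W_D^k\}$. This set has at most $4^{wk}$ elements, each of operator norm at most $8\mu$. Let $\hat x(y)$ minimize, over $x\in\mathcal W_D^k$, the discrepancy

$$\mathrm{disc}(y,x)=\max_{S\in\mathcal S}\big|y^\top Sy-\mathrm{tr}(S\,\Sigma(x))\big| .$$

Fix the true input $x$. It has norm at most $D\sqrt k/2\le\kappa\mu\sqrt N$, and $\varepsilon\le\kappa\mu$. By faithfulness and Markov's inequality, we can write $Y=M(x)G+E$ so that, with probability at least $0.98$,

$$|E|\le11\kappa\mu\sqrt N,\qquad |G|\le10\sqrt N .$$

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives an absolute constant $C_0$ such that, for symmetric $H$ and $0<s\le N$,

$$\mathbb P\big(|G^\top HG-\mathrm{tr}\,H|>C_0\|H\|\sqrt{Ns}\big)\le2e^{-s}.$$

Apply it with $s=7wk$ to each $H=M(x)SM(x)$, $S\in\mathcal S$. These matrices have norm at most $72\mu$. The total failure probability is at most $2\cdot4^{wk}e^{-7wk}<0.01$. Hence, with probability at least $0.97$,

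$$\mathrm{disc}(Y,x)\le72C_0\mu\sqrt{7Nwk}+8\mu|E|\big(6|G|+|E|\big)\le C_1\kappa\mu^2N,$$

where $C_1$ is an absolute constant that does not depend on $\kappa$. Fix $\kappa\le 0.01$ with $C_1\kappa<\gamma/250$.

On this event, both $\mathrm{disc}(Y,x)$ and $\mathrm{disc}(Y,\hat x)$ are less than $\gamma\mu^2N/250$. Testing with $S=\Sigma(x)-\Sigma(\hat x)$ gives $\|S\|_F^2<\gamma\mu^2N/125$. By (5), fewer than $k/5$ rows are wrong.

The expected fraction of wrong rows is therefore at most $1/5+0.03<1/4$. By Lemma 4.1, every $\varepsilon$-faithful scheme is $(D,p)$-fragile at some point. Lemma 2.1 then gives $R^*\le CQ$. ∎
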